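# Learning Rate Separation in Games with Noisy Feedback: A Short Proof via One Regret Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret guarantees of Hsieh, Antonakopoulos, Cevher and Mertikopoulos for variationally stable games with noisy gradient feedback. They showed that optimistic learning with a long extrapolation step and a short update step gives each player $\mathcal O(\sqrt T)$ regret under additive noise and *constant* regret under multiplicative noise, even with adaptively tuned steps. We give a short, self-contained proof of all three of their regret theorems. It rests on one identity, valid for both of their algorithms, whose only error term is bounded by the Cauchy–Schwarz inequality. The proof covers the whole original range of learning rates, and it shows that one term of the adaptive schedule is unnecessary.

## 1 Introduction

Regret compares the loss that a learner accumulates over $T$ rounds with the loss of a fixed action. An adversary who chooses convex losses can force it to grow like $\sqrt T$. In a game, however, the losses are generated by other learners and change gradually. Optimistic methods, which use the last gradient as a forecast of the next, can then do much better [2, 3, 4, 5].

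Noise corrupts this forecast, and the standard optimistic method can diverge. Hsieh, Antonakopoulos, Cevher and Mertikopoulos [1] showed that separating its two learning rates repairs the method. Their main result is that regret stays bounded in variationally stable games when the noise is multiplicative. They prove it, along with a bound for additive noise, for a gradient method (OG+), a dual averaging method (OptDA+), and an adaptive version of the latter. These three theorems are supported by 21 lemmas, which raises a question:

> *How much analysis does constant regret under noise require?*

**Contributions in the context of related work.** We prove Theorems 1–3 of [1] from three short lemmas, using no result of that paper. The savings come from three changes.

1. **No virtual iterate.** The current gradient is correlated with the previous noise. In [1] this is handled by constructing the point that would have been played without that noise. We subtract the previous gradient instead. The correlation then involves only the gradient increment, which has to be bounded anyway.
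2. **One estimate for the game and for each player.** We isolate the effect of extrapolation in an exact identity that depends neither on the update rule nor on the benchmark. Bounding its error at an equilibrium therefore bounds it for every player and every benchmark.
3. **No threshold times.** The adaptive analysis of [1] splits each player's history at the time when their learning rate becomes small. We bound the error by a product in which the path length appears under a square root. It can then be absorbed whatever the size of the rates.

| Step | In [1] | Here |
|---|---|---|
| Correlation with past noise | Virtual iterate (Lemma 3) | The algebraic identity (7) |
| Basic estimate | Four quasi-descent inequalities (Lemmas 4–7) | Lemma 1, plus a standard bound for the update rule |
| Individual regret | Derived separately (Lemmas 9, 10, 12, 20) | The same estimate, reused |
| Large adaptive rates | Threshold times (Lemma 18) | Cauchy–Schwarz |

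*Table 1: The two proofs compared. Numbering follows the arXiv version of [1].*

The algorithms and the regret rates are those of [1], and Appendix A credits the ideas that we borrow. The additional results of [1] on trajectory convergence and adversarial opponents are not treated here.

## 2 Problem setup

**Learning in continuous games.** Each player $i\in\{1,\dots,N\}$ chooses an action $x^i\in\mathbb R^{d^i}$ and has a loss $\ell^i(x)$ that depends on the profile $x=(x^i,x^{-i})$. Write $V^i=\nabla_{x^i}\ell^i$ and $V=(V^i)_i$, and let $|\cdot|$ be the Euclidean norm. The regret of player $i$ against $p\in\mathbb R^{d^i}$ is
$$\mathrm{Reg}^i_T(p)=\sum_{t=1}^T\big[\ell^i(x_t)-\ell^i(p,x_t^{-i})\big].$$

**Assumption 1** (Convexity and smoothness). Each $\ell^i$ is convex in $x^i$, and each $V^i$ is $L$-Lipschitz.

**Assumption 2** (Variational stability). There is a point $x_\star$ with $V(x_\star)=0$ and $\langle V(x),x-x_\star\rangle\ge0$ for all $x$.

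**Feedback and noise.** At round $t$, player $i$ observes $g^i_t=v^i_t+\xi^i_t$, where $v_t=V(x_t)$. We set $g_0=v_0=\xi_0=0$. Let $\mathcal F_t=\sigma(g_1,\dots,g_{t-1})$, with $\mathcal F_0$ and $\mathcal F_1$ trivial. For the algorithms below this is the natural filtration of play (Appendix B).

**Assumption 3.** There are $\sigma_A,\sigma_M\ge0$ such that, for all $i$ and $t$,
$$\mathbb E[\xi^i_t\mid\mathcal F_t]=0,\qquad \mathbb E\big[|\xi^i_t|^2\mid\mathcal F_t\big]\le\sigma_A^2+\sigma_M^2|v^i_t|^2 .$$

The noise is called *multiplicative* if $\sigma_A=0$. We write $\kappa=1+\sigma_M^2$ and $\bar L=L\sqrt N$, so that $V$ is $\bar L$-Lipschitz.

## 3 Optimistic gradient methods: Definitions and a test case

Each player keeps a base state $X^i_t$ and plays
$$x^i_t=X^i_t-\gamma^i_t\,g^i_{t-1}.$$
The initial state $X_1$ is deterministic, and we put $D=|X_1-x_\star|$. The base state follows one of two rules:
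$$X^i_{t+1}=X^i_t-\eta^i_{t+1}\,g^i_t, \tag{OG+}$$
$$X^i_{t+1}=X^i_1-\eta^i_{t+1}\sum_{s=1}^t g^i_s. \tag{OptDA+}$$
Throughout, the rates $\gamma^i_t$ and $\eta^i_t$ are positive, non-increasing in $t$, and $\mathcal F_{t-1}$-measurable.

**Example 1.** With constant rates the two rules agree, and each player satisfies
$$\langle g_t,x_t-p\rangle=\frac{|X_t-p|^2-|X_{t+1}-p|^2}{2\eta}+\frac\eta2|g_t|^2-\gamma\langle g_t,g_{t-1}\rangle .$$
Suppose that the true gradient were a fixed vector $v$ and that $\sigma_A=0$. For $t\ge2$ we would have $\mathbb E|g_t|^2\le\kappa|v|^2$ and $\mathbb E\langle g_t,g_{t-1}\rangle=|v|^2$. The last term would therefore pay for the noise as soon as $\gamma\ge\kappa\eta/2$.

In a game the gradient moves, and it does so in response to the noise. The next section measures the cost of this movement exactly.

## 4 Regret minimization with noisy feedback

This section states the identity and its consequences for non-adaptive rates. Complete proofs are in the appendix.

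**The regret identity.** Fix a horizon $T$ and deterministic weights $w_1\ge w_2\ge\dots>0$. We take $w_t\equiv1$ for OptDA+ and $w_t=\eta_{t+1}$ for OG+. For a sequence $u=(u_t)$ of random vectors, let
$$\|u\|^2=\mathbb E\sum_{t=1}^T w_t|u_t|^2 ,$$
and let $u^-=(0,u_1,u_2,\dots)$ be the delayed sequence. Rates act player by player. For example, $\gamma g^-$ has components $\gamma^i_tg^i_{t-1}$.

The weighted linearized regret is $R^i(p)=\mathbb E\sum_{t\le T}w_t\langle v^i_t,x^i_t-p\rangle$. Convexity and variational stability give, respectively,
$$\mathbb E[\mathrm{Reg}^i_T(p)]\le R^i(p)\quad\text{if } w\equiv1,\qquad\qquad \sum_i R^i(x^i_\star)\ge0\quad\text{for any } w. \tag{1}$$
We need two sums of squared gradients and the path length of the base state:
$$Q^i=\mathbb E\sum_{t=1}^T w_t\gamma^i_t|v^i_t|^2,\qquad P^i=\mathbb E\sum_{t=1}^T w_t\gamma^i_t|v^i_{t-1}|^2,\qquad U^i=\mathbb E\sum_{t=2}^T w_t|X^i_t-X^i_{t-1}|^2 .$$
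For such scalar quantities, omitting $i$ means summing over the players. Finally, let $\Delta=v-v^-$.

**Lemma 1.** *Let Assumptions 1–3 hold, and let each player follow (OG+) or (OptDA+). Then, for all $i$ and $p$,*
$$2R^i(p)+P^i+Q^i=2\,\mathbb E\sum_{t=1}^T w_t\langle g^i_t,X^i_t-p\rangle+e^i, \tag{2}$$
*where $e^i$ does not depend on $p$. The total error $\mathcal E=\sum_i|e^i|$ satisfies*
$$\mathcal E\le\|\Delta\|\big(\|\gamma\Delta\|+2\|\gamma\xi^-\|\big),\qquad\text{with}\qquad \|\Delta\|^2\le5\bar L^2\big(w_1D^2+U+\|\gamma g^-\|^2\big). \tag{3}$$

The terms of (2) have the following roles.

1. The sum on the right is the linearized regret of plain gradient descent or dual averaging.
2. The quantity $P^i+Q^i$ is the gain from extrapolation seen in Example 1.
3. The error $e^i$ is the cost of the movement of the gradient.

Each proof below uses (2) twice. Summed over the players at $p=x^i_\star$, it bounds the gains and hence the error. Applied to one player at an arbitrary $p$, it then bounds the regret.

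**Regret guarantees.** With the convention $1/0=\infty$, define
$$\bar\gamma_c=\frac1{\bar L}\min\Big\{\frac1{\sqrt{c\kappa}},\ \frac1{10\sigma_M^2}\Big\}. \tag{4}$$
In the next two theorems, $C$ is an absolute constant.

**Theorem 1.** *Let Assumptions 1–3 hold. Let the players follow (OG+) with common deterministic rates satisfying $\gamma_t\le\bar\gamma_{18}$ and $\eta_t\le\gamma_t/(2\kappa)$. Then, for all $i$, $p$ and $T$,*
$$\mathbb E[\mathrm{Reg}^i_T(p)]\le\frac C{\eta_{T+1}}\Big(|X^i_1-p|^2+D^2+N\sigma_A^2\sum_{t=1}^T\eta_t\big(\eta_t+\bar L\gamma_t^2\big)\Big).$$
*In particular, the expected regret is:*

*(a) $\mathcal O(\sqrt T\log T)$ if $\gamma_t=\mathcal O(1/(t^{1/4}\sqrt{\log t}))$ and $\eta_t=\Theta(1/(\sqrt t\log t))$;*

*(b) $\mathcal O(1)$ if $\sigma_A=0$ and the rates are constant.*

With dual averaging, the players may use different rates.

**Theorem 2.** *Let Assumptions 1–3 hold. Let each player $j$ follow (OptDA+) with $\gamma^j_t\le\bar\gamma_{12}$ and $\eta^j_t\le\gamma^j_t/(4\kappa)$. Then, for all $i$, $p$ and $T$,*
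$$\mathbb E[\mathrm{Reg}^i_T(p)]\le C\,\mathbb E\bigg[\frac{|X^i_1-p|^2}{\eta^i_T}+\sum_j\frac{|X^j_1-x^j_\star|^2}{\eta^j_T}+\sigma_A^2\sum_j\sum_{t=1}^T\big(\eta^j_t+\bar L(\gamma^j_t)^2\big)\bigg].$$
*In particular, the expected regret is:*

*(a) $\mathcal O(\sqrt T)$ if $\gamma^j_t=\mathcal O(t^{-1/4})$ and $\eta^j_t=\Theta(t^{-1/2})$ for all $j$;*

*(b) $\mathcal O(1)$ if $\sigma_A=0$ and the rates are constant.*

These statements contain Theorems 1 and 2 of [1]. The conditions on the rates differ in one place: [1] requires $\gamma\le1/(2(4N+1)L\sigma_M^2)$, while (4) requires $\gamma\le1/(10\sqrt NL\sigma_M^2)$. The latter is weaker because $4N+1\ge5\sqrt N$.

With the largest allowed rates and initial distances of order one for each player, Theorem 2(b) gives $\mathcal O(N^{3/2}L\kappa^2)$. The corresponding bound in [1], without an independence assumption between the players' noises, is $\mathcal O(N^2L\kappa^2)$. We have not optimized $C$, and it is larger than the numerical factors in the appendix of [1].

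## 5 Adaptive learning rates

The rates above depend on $L$, $N$ and $\sigma_M$. For a fixed $q\in(0,1/4]$, the following schedule of [1] uses only a player's own observations:
$$\gamma^i_t=\Big(1+\sum_{s=1}^{t-2}|g^i_s|^2\Big)^{q-\frac12},\qquad \eta^i_t=\Big(1+\sum_{s=1}^{t-2}\big(|g^i_s|^2+|X^i_s-X^i_{s+1}|^2\big)\Big)^{-\frac12}. \tag{Adapt}$$
These rates are non-increasing and $\mathcal F_{t-1}$-measurable. As in [1], we now assume bounded feedback.

**Assumption 4.** There are $G,\bar\sigma\ge0$ such that $|V^i|\le G$ everywhere and $|\xi^i_t|\le\bar\sigma$ almost surely, for all $i$ and $t$.

**Theorem 3.** *Let Assumptions 1–4 hold, and let the players follow (OptDA+) with the rates (Adapt). There is a constant $C$, depending only on $N,L,D,G,\bar\sigma,\sigma_M$, such that for all $i$, $p$ and $T$,*
$$\mathbb E[\mathrm{Reg}^i_T(p)]\le C\big(1+|X^i_1-p|^2\big)\sqrt T .$$
*If $\sigma_A=0$, then also*
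$$\mathbb E[\mathrm{Reg}^i_T(p)]\le\big(1+|X^i_1-p|^2\big)\,C^{1/(2q)} .$$

In [1] the second bound is displayed as $\mathcal O(\exp(1/(2q)))$ and described as exponential in $1/q$. The estimate proved there (Lemma 22) is a problem-dependent constant raised to the power $1/(2q)$, as above. Neither proof yields the base $e$ uniformly in $q$.

The term $|X^i_s-X^i_{s+1}|^2$ was put into (Adapt) for the sake of the threshold argument. Our proof never benefits from it, so **Theorem 3 also holds with this term deleted**, by the same proof.

## 6 Concluding remarks

Each of the three theorems combines the identity (2) with a standard bound for the base state. Non-adaptive rates make the error a fraction of the gain. Adaptive rates may be large, but the error then grows only like the square root of the path length. The argument uses the exact relation $x_t-X_t=-\gamma_tg_{t-1}$, which projections would destroy, so it does not address constrained games.

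---

# Appendix

## A Further related work

The closest work is [1], which contains the only earlier proof of these theorems that we know. We keep three of its steps: the polarization of the product of consecutive gradients, the delayed form (11) of the summation lemma of [10], and the final use of Jensen's inequality in Theorem 3. Learning rate separation for stochastic extragradient methods comes from [6].

Cancelling gradient variation against path length goes back to [3, 4]. The use of a nonnegative sum of regrets to control individual players appears in [1, 5, 7]. Absorbing the square root of a path length is familiar from adaptive optimistic learning with exact feedback, for example in [3, 8]. Lemma 2 combines (2) with the classical dual averaging bound [9], keeping its negative term.

Among later works, [11] analyzes the two-rate method under a weak Minty condition, with batch sizes that grow with the horizon. The paper [12] studies quantized optimistic dual averaging for monotone problems under both noise models. These works bound gradient norms or gap functions rather than individual regret.

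## B Technical details

**Measurability and integrability.** Under either update rule, $x_t+(\gamma_t+\eta_t)g_{t-1}$ is $\mathcal F_{t-1}$-measurable. Induction gives $\mathcal F_t=\sigma(x_1,\dots,x_t)$, which is the filtration used in [1].

The rates are bounded by their deterministic initial values, and $V$ grows at most linearly. By induction and Assumption 3, all of $X_t$, $x_t$ and $g_t$ are square integrable. In particular $P$, $Q$ and $U$ are finite.

**Two properties of the norm.** Let $a$ be one of $1,\gamma,\eta,\sqrt\gamma,\sqrt\eta$. Since $a$ and $w$ are non-increasing,
$$\|au^-\|\le\|au\|,\qquad\text{and in particular}\qquad P^i\le Q^i. \tag{5}$$
Assumption 3 gives
$$\|ag\|^2=\|av\|^2+\|a\xi\|^2,\qquad \|a\xi\|^2\le\sigma_M^2\|av\|^2+\sigma_A^2\|a\|^2, \tag{6}$$
where $\|a\|^2=\mathbb E\sum_{t\le T}\sum_i w_t(a^i_t)^2$. The relations (6) hold for each player separately. They also hold for $(g^-,v^-,\xi^-)$, because $a_t$ is $\mathcal F_{t-1}$-measurable.

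## C Preliminary analysis for OG+ and OptDA+

**Proof of Lemma 1.** Fix a player and drop the index $i$. Expanding the right-hand side shows that
$$2\langle v_t,g_{t-1}\rangle=|v_t|^2+|v_{t-1}|^2-\langle\Delta_t,\Delta_t-2\xi_{t-1}\rangle+2\langle v_{t-1},\xi_{t-1}\rangle. \tag{7}$$
Substitute this into
$$2\langle v_t,x_t-p\rangle=2\langle g_t,X_t-p\rangle-2\langle\xi_t,X_t-p\rangle-2\gamma_t\langle v_t,g_{t-1}\rangle .$$
The terms $\langle\xi_t,X_t-p\rangle$ and $\gamma_t\langle v_{t-1},\xi_{t-1}\rangle$ have mean zero, since $X_t$ is $\mathcal F_t$-measurable and $\gamma_tv_{t-1}$ is $\mathcal F_{t-1}$-measurable. Multiplying by $w_t$, summing and taking expectations gives (2), with
$$e^i=\mathbb E\sum_{t=1}^T w_t\gamma^i_t\langle\Delta^i_t,\Delta^i_t-2\xi^i_{t-1}\rangle .$$
The bound on $\mathcal E$ follows from the Cauchy–Schwarz inequality.

For the joint increments, we have $|\Delta_1|=|V(X_1)|\le\bar LD$ and, for $t\ge2$,
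$$|\Delta_t|\le\bar L|x_t-x_{t-1}|\le\bar L\big(|X_t-X_{t-1}|+|\gamma_tg_{t-1}|+|\gamma_{t-1}g_{t-2}|\big).$$
The triangle inequality and (5) give $\|\Delta\|^2\le\bar L^2w_1D^2+\bar L^2(\sqrt U+2\|\gamma g^-\|)^2$. We conclude with $(y+2z)^2\le5(y^2+z^2)$. ∎

For dual averaging, the identity has the following consequence.

**Lemma 2.** *Let Assumptions 1–3 hold, let the players follow (OptDA+), and take $w\equiv1$. Then, for all $i$ and $p$,*
$$2R^i(p)+P^i+Q^i+\frac{U^i}{2\eta^i_1}\le\mathbb E\frac{|X^i_1-p|^2}{\eta^i_T}+2\|\sqrt{\eta^i}\,g^i\|^2+e^i. \tag{8}$$

*Proof.* Drop the index $i$ and put $S_t=g_1+\dots+g_t$. We have $X_t=X_1-\eta_tS_{t-1}$ and $2\langle g_t,S_{t-1}\rangle=|S_t|^2-|S_{t-1}|^2-|g_t|^2$. Summation by parts gives
$$2\sum_{t\le T}\langle g_t,X_t-p\rangle=2\langle S_T,X_1-p\rangle-\eta_T|S_T|^2+\sum_{t\le T}\eta_t|g_t|^2-\sum_{t<T}(\eta_t-\eta_{t+1})|S_t|^2 .$$
The first two terms on the right add up to at most $|X_1-p|^2/\eta_T$. For the last sum, the relation $X_{t+1}-X_t=(\eta_t-\eta_{t+1})S_t-\eta_tg_t$ implies
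$$\frac{|X_{t+1}-X_t|^2}{2\eta_1}\le(\eta_t-\eta_{t+1})|S_t|^2+\eta_t|g_t|^2 .$$
Take expectations and insert the result into (2). ∎

## D Regret analysis with non-adaptive learning rates

The additive noise enters through
$$Z^i=\sigma_A^2\,\mathbb E\sum_{t=1}^T w_t\big(\eta^i_t+\bar L(\gamma^i_t)^2\big).$$

**Lemma 3.** *In the setting of Lemma 1, suppose that all $\gamma^i_t\le\bar\gamma$, where $\bar\gamma=\bar\gamma_c$ and $c\ge12$. Then*
$$\mathcal E\le\Big(\frac12+\frac5c\Big)\Big(P+\frac U{\bar\gamma}\Big)+\frac25P+3\bar Lw_1D^2+7Z .$$

*Proof.* Put $b=5\bar L(\bar L\bar\gamma+\frac14)$. By (3), Young's inequality and (6),
$$\begin{aligned}
\mathcal E&\le\Big(\bar\gamma+\frac1{4\bar L}\Big)\|\Delta\|^2+4\bar L\|\gamma\xi^-\|^2\\
&\le b\Big(w_1D^2+U+\bar\gamma\kappa P+\frac Z{\bar L}\Big)+4\bar L\bar\gamma\sigma_M^2P+4Z .
\end{aligned}$$
By (4), we have $\bar L^2\bar\gamma^2\kappa\le\frac1c$ and $\bar L\bar\gamma\sigma_M^2\le\frac1{10}$. Hence $\bar L\bar\gamma\kappa\le\frac1{\sqrt{12}}+\frac1{10}<\frac25$. It follows that $b\le3\bar L$ and $b\bar\gamma\le b\bar\gamma\kappa\le\frac5c+\frac12$, which proves the claim. ∎

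### D.1 Bounds for OG+

**Proof of Theorem 1.** Take $w_t=\eta_{t+1}$ and $\bar\gamma=\bar\gamma_{18}$. The update rule gives
$$2w_t\langle g^i_t,X^i_t-p\rangle=|X^i_t-p|^2-|X^i_{t+1}-p|^2+w_t^2|g^i_t|^2,$$
so (2) becomes
$$2R^i(p)=|X^i_1-p|^2-\mathbb E|X^i_{T+1}-p|^2+\|\sqrt w\,g^i\|^2-P^i-Q^i+e^i. \tag{9}$$
From $w_t\le\eta_t\le\gamma_t/(2\kappa)$ and (6), we get
$$\|\sqrt w\,g\|^2\le\tfrac12Q+Z,\qquad U=\|\eta g^-\|^2\le\bar\gamma\big(\tfrac14P+Z\big).$$
Since $\frac79\cdot\frac54<1$ and $3\bar Lw_1\le1$, Lemma 3 yields $\mathcal E\le\frac75P+D^2+8Z$. Now sum (9) over the players at $p=x^i_\star$. Using (1) and $P\le Q$, we obtain
$$\mathbb E|X_{T+1}-x_\star|^2+\tfrac1{10}Q\le2D^2+9Z .$$
For arbitrary $p$, every term on the right of (9) is therefore bounded in absolute value by an absolute constant times $|X^i_1-p|^2+D^2+Z$. The same is then true of $R^i(p)$.

It remains to remove the weights. Let $W_t$ be the value of $R^i(p)$ at horizon $t$, with $W_0=0$. By convexity and summation by parts,
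$$\mathbb E[\mathrm{Reg}^i_T(p)]\le\sum_{t\le T}\frac{W_t-W_{t-1}}{w_t}=\frac{W_T}{w_T}-\sum_{t<T}\Big(\frac1{w_{t+1}}-\frac1{w_t}\Big)W_t\le\frac2{w_T}\max_{t\le T}|W_t| .$$
Since $Z$ is non-decreasing in the horizon, the stated bound follows. In case (a), $\eta_t(\eta_t+\bar L\gamma_t^2)=\mathcal O(1/(t\log^2t))$ is summable. In case (b), the bound does not depend on $T$. ∎

### D.2 Bounds for OptDA+

**Proof of Theorem 2.** Take $w\equiv1$ and $\bar\gamma=\bar\gamma_{12}$, and put
$$H^i=P^i+\frac{U^i}{\bar\gamma},\qquad K^i(p)=\mathbb E\frac{|X^i_1-p|^2}{\eta^i_T}+2Z^i,\qquad K=\sum_iK^i(x^i_\star).$$
By (6), we have $2\|\sqrt{\eta^i}g^i\|^2\le\frac12Q^i+2Z^i$. Since $P^i\le Q^i$ and $\eta^i_1\le\bar\gamma/4$, inequality (8) gives
$$2R^i(p)+\tfrac32H^i\le K^i(p)+e^i. \tag{10}$$
Since $\frac{11}{12}+\frac25<\frac43$ and $\bar L\le1/\eta^i_T$, Lemma 3 gives $\mathcal E\le\frac43H+4K$.

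Summing (10) at $p=x^i_\star$ and using (1), we find $\frac32H\le\frac43H+5K$. Thus $H\le30K$ and $\mathcal E\le44K$. For arbitrary $p$, inequality (10) now yields
$$2R^i(p)\le K^i(p)+44K .$$
By (1), this is the stated bound. Each of its terms is $\mathcal O(\sqrt T)$ in case (a) and independent of $T$ in case (b). ∎

## E Regret analysis with adaptive learning rates

**Proof of Theorem 3.** Take $w\equiv1$. The symbol $\lesssim$ hides factors that depend only on $N,L,D,G,\bar\sigma,\sigma_M$. Put $B=G+\bar\sigma$, so that $|g^i_t|\le B$, and let
$$m^i_t=\Big(1+\sum_{s=1}^t|g^i_s|^2\Big)^{1/2},\qquad M=\frac1N\sum_i\mathbb E\,m^i_T\ \ge1,$$
with $m^i_t=1$ for $t\le0$.

*Step 1: the right-hand side of (8).* Since $q\le1/4$, both $(\gamma^i_t)^2$ and $\eta^i_t$ are at most $1/m^i_{t-2}$. For each player,
$$\sum_{t\le T}\frac{|g_t|^2}{m_{t-2}}\le\sum_{t\le T}\frac{m_t^2-m_{t-1}^2}{m_t}+B^2\sum_{t\le T}\Big(\frac1{m_{t-2}}-\frac1{m_t}\Big)\le2m_T+2B^2, \tag{11}$$
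because $m_t^2-m_{t-1}^2\le2m_t(m_t-m_{t-1})$. Hence
$$\|\gamma g\|^2+\|\sqrt\eta\,g\|^2\lesssim M .$$
By (5) and (6), each of $\|\gamma v\|$, $\|\gamma v^-\|$, $\|\gamma\xi^-\|$ and $\|\gamma g^-\|$ is at most $\|\gamma g\|$. So (3) gives
$$\mathcal E\le4\|\Delta\|\,\|\gamma g\|\lesssim\sqrt{(M+U)M}\le M+\sqrt{MU}.$$
Finally, (Adapt) and Jensen's inequality give $\mathbb E[1/\eta^i_T]\le\mathbb E\,m^i_T+\sqrt U\lesssim M+\sqrt{MU}$. As $\eta^i_1=1$, inequality (8) becomes
$$2R^i(p)+Q^i+\tfrac12U^i\lesssim\big(1+|X^i_1-p|^2\big)\big(M+\sqrt{MU}\big). \tag{12}$$

*Step 2: the regret is controlled by $M$.* Summing (12) at $p=x^i_\star$ and using (1) gives $Q+U\lesssim M+\sqrt{MU}$. By Young's inequality, $Q+U\lesssim M$. Returning to (12) with arbitrary $p$, we obtain
$$\mathbb E[\mathrm{Reg}^i_T(p)]\le R^i(p)\lesssim\big(1+|X^i_1-p|^2\big)M. \tag{13}$$

*Step 3: the size of $M$.* We always have $M\le\sqrt{1+B^2T}$, which proves the first claim.

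Now let $\sigma_A=0$. Using (6), then $\gamma^i_t\ge(m^i_T)^{2q-1}$ for $t\le T$, and then Jensen's inequality, we get
$$\kappa Q\ge\|\sqrt\gamma\,g\|^2\ge\sum_i\mathbb E\Big[(m^i_T)^{2q-1}\big((m^i_T)^2-1\big)\Big]\ge\sum_i\mathbb E\big[(m^i_T)^{1+2q}-1\big]\ge N\big(M^{1+2q}-1\big).$$
Since $Q\lesssim M$ and $M\ge1$, it follows that $M^{2q}\lesssim1$, that is, $M\le C^{1/(2q)}$. Insert this into (13). Because $1/(2q)\ge1$, the remaining constant factor is absorbed by enlarging $C$. ∎
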